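# A Necessary and Sufficient Condition for Decentralized Stabilization of Power-System Equilibrium Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input–output differential passivity (IODP) is a sufficient condition for the stability of an equilibrium set, and the passivation that enforces it generally moves the equilibria. This paper determines exactly when local controllers can make a set of equilibria locally exponentially stable, uniformly over a family of networks, while preserving the steady-state characteristic of every bus. We use the phasor network model, with bounded sensitivities and a compact set of local operating points. Controllers are time-invariant, have any finite order and no direct feedthrough, and have a rest state determined by the local operating point. Such controllers exist if and only if the linearized characteristics can be deformed, using local data only, into those of ideal sources while all network Jacobians stay uniformly nonsingular. Oscillatory instability alone is therefore never an obstruction. The proof constructs a bank of first-order lags whose order does not depend on the network size. We also give an exact version for compact families without a common clock, and a sufficient condition for global stability. For finite families with general real sensitivity matrices, deciding stabilizability is PSPACE-complete.

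**Note to Practitioners.** Droop curves and power set-points are usually fixed by operational needs, while converter dynamics are left to the designer. This paper shows that, in the phasor model, steady-state sensitivities alone decide whether some local design of the above kind covers all anticipated operating conditions. If an existing design has only oscillatory instabilities over a compact range of conditions, a local redesign removes all of them without changing any steady state. The resulting controller may be slow and of high order, so the result is a benchmark for what tuning can achieve. No simulations are reported.

## I. Introduction

A grid with many converters must remain stable while its injections, topology and operating point change. No central party can redesign the controllers after each change. Each device therefore needs one local control law that works for a whole set of equilibria.

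Yang, Yang and Liu [1] approach this problem through IODP. They show that local dissipation inequalities certify an equilibrium set, and they enforce these inequalities by a constant I/O transformation. Two questions remain. The transformation changes the steady-state voltage–current relation, and its bias terms restore a chosen operating point but in general not the whole set. Also, when the certificate fails, one cannot tell whether a better local controller exists. We therefore ask: which equilibrium sets can be stabilized by local controllers that leave the steady-state characteristics unchanged?

Recent certificates use general quadratic supply rates [2] or frequency-dependent separation conditions [3], [4]. The closest to our approach is [5], which combines band-wise multipliers with a homotopy of the devices' full frequency responses. These are sufficient tests for given devices. Exact tests for given devices are known on lossless networks [6]. None of these works decides whether a suitable controller exists.

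In control theory, conditions on steady-state gains go back to low-gain integral control [7], the determinant-sign obstruction [8], and decentralized integral controllability [9]. Simultaneous stabilization of two plants is decided on the positive real axis [10], [11]. For three general plants, real-axis conditions do not suffice [12], and several static-feedback versions are NP-hard [13]. We show that the real axis does decide the present problem, for any number of scenarios and under the decentralization constraint. Our construction borrows separated time scales from [14] and geometrically spaced lags from fractional-order control [15]. The fact that fractional dynamics tolerate eigenvalues away from the positive real axis is due to Matignon [16].

The contributions, under the assumptions of Section II, are as follows.

- **An exact static condition.** Stabilizability is equivalent to the existence of a nonsingular deformation of the local characteristics (Theorem 5). When the network may be any passive one, this reduces to strict IODP of the characteristics. For current-controlled devices and families closed under grid strengthening, it reduces to uniform invertibility of the power-flow Jacobian.
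- **Explicit controllers.** The controller of Theorem 5 tolerates stable network dynamics with a known lag bound. A variant is globally stable when a deformation of the nonlinear characteristics is uniformly nonsingular everywhere (Theorem 8). For compact families, an exact condition also holds without a common clock (Theorem 9).
- **The complexity of an exact test.** With general real sensitivity matrices and no bound on controller order, the finite problem is PSPACE-complete (Theorem 11).

Section II states the problem, and Section III introduces deformations. Section IV proves the main theorem, and Section V extends the design. Section VI treats examples and complexity, and Section VII concludes.

*Notations:* $\mathbf I$ is the identity matrix, and $\|\cdot\|$ is the Euclidean or induced norm. $D$ denotes a Jacobian. The operators $\mathrm{col}$ and $\mathrm{diag}$ stack bus quantities into vectors and block-diagonal matrices. Phasors are identified with points of $\mathbb R^2$, and a bar denotes conjugation.

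## II. Problem Formulation

This section specifies the buses, the networks and the class of controllers.

### A. Power System Model

*1) Buses.* Bus $i$ commands $u_i\in\mathbb R^m$ and measures $y_i\in\mathbb R^m$. Write $z_i=(u_i,y_i)$. In an AC grid $m=2$, and $z_i$ is the voltage and injected current $(V_i,I_i)$ in a common DQ frame, or any fixed invertible transformation of this pair. In steady state the bus must obey its *characteristic*

$$\Phi(z_i)=0. \tag{1}$$

The map $\Phi$ is smooth with values in $\mathbb R^m$, and $D\Phi$ has rank $m$ on its zero set $\mathcal M$. Constant-power, voltage-regulating and droop buses are examples.

Each bus has a label, consisting of a type from a finite list and a vector of set-points. Every local function may depend on the label, and is continuous in the set-points together with its derivatives. We suppress the label and regard each point $z_i$ as carrying it. Giving each bus of a fixed grid its own type allows individually designed controllers.

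*2) Network.* Lines, transformers, fixed sources and uncontrolled loads define a $C^1$ map

$$y=g(u). \tag{2}$$

We assume nothing about passivity, reciprocity or $R/X$ ratios.

**Definition 1.** A *scenario* $\nu$ consists of finitely many labelled buses, a network $g_\nu$, and a solution $z^\nu$ of (1)–(2). Its sensitivity matrix is $G_\nu=Dg_\nu(u^\nu)$. An *equilibrium set* $\mathscr E$ is a family of scenarios. It is *compact* if the numbers of buses are bounded and the data $(z^\nu,G_\nu)$ form a compact set.

The following assumption holds throughout. It allows networks of unbounded size.

**Assumption 1.** The set $\mathcal K$ of all local equilibria $z_i^\nu$ is compact, and $\gamma:=\sup_\nu(1+\|G_\nu\|^2)^{1/2}$ is finite.

*3) Controllers.* Each bus runs a $C^1$ controller of any finite order,

$$\dot x_i=f(x_i,y_i),\qquad u_i=h(x_i). \tag{3}$$

**Definition 2.** The controller (3) is *admissible* if there is a $C^1$ map $\chi$, on a neighborhood of $\mathcal K$ in $\mathcal M$, such that $f(\chi(z),y)=0$ and $h(\chi(z))=u$ for every $z=(u,y)$ in that neighborhood.

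Every scenario then has the closed-loop equilibrium $x_i=\chi(z_i^\nu)$. Let $A=\partial_xf$, $B=\partial_yf$ and $C=Dh$, evaluated at the rest state of $z$. The closed-loop Jacobian is

$$\mathcal A_\nu=\mathrm{diag}\,A(z_i^\nu)+\mathrm{diag}\,B(z_i^\nu)\;G_\nu\;\mathrm{diag}\,C(z_i^\nu).$$

### B. Problem Statement

We call $\mathscr E$ *stabilizable* if some admissible controller and constants $c_1,c_2>0$ give

$$\|e^{\mathcal A_\nu t}\|\le c_1e^{-c_2t}\qquad\text{for all }\nu\in\mathscr E,\ t\ge0. \tag{4}$$

For compact $\mathscr E$, this says exactly that every equilibrium is locally exponentially stable. Our objectives are to characterize the stabilizable sets and to construct their controllers.

**Remark 1.** Feedthrough is excluded because an algebraic loop could impose (1) with no dynamics at all. A prescribed virtual impedance can be absorbed into the choice of $(u_i,y_i)$. Our necessity statements do not cover time-varying controllers, adaptive controllers whose rest state records the network, or designs that rely on known network dynamics.

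## III. Deformation Framework and Local Characterization

This section defines the static condition, shows that every stabilizing controller implies it, and relates it to IODP.

### A. Regular Deformations

For an $m\times2m$ matrix function $R=[R^u\ \ R^y]$ on $\mathcal K$, put

$$J_\nu[R]=\mathrm{diag}\,R^u(z_i^\nu)+\mathrm{diag}\,R^y(z_i^\nu)\,G_\nu .$$

This is the Jacobian of the network equations when each bus imposes $R\,\delta z_i=0$. It is linear in $R$, and for real or complex $R$,

$$\|J_\nu[R]\|\le\gamma\max_{\mathcal K}\|R\|. \tag{5}$$

The power-flow Jacobian is $J_\nu[D\Phi]$. The matrix $E=[\mathbf I\ \ 0]$ describes an ideal source, which holds $u_i$ fixed, and $J_\nu[E]=\mathbf I$.

**Definition 3.** A *regular deformation* is a continuous real matrix function $R_t(z)$ on $[0,1]\times\mathcal K$ such that

1. $R_0=E$;
2. $R_1=U\,D\Phi$ for an invertible $m\times m$ matrix function $U$;
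3. $\sup_{\nu,t}\|J_\nu[R_t]^{-1}\|<\infty$.

The deformation at a bus depends only on that bus's label and local equilibrium. For compact $\mathscr E$, item 3 says that no $J_\nu[R_t]$ is singular. This depends only on the subspaces $\ker R_t(z)$, and the next lemma lets us work with them directly.

**Lemma 1.** Let $\mathcal L_t(z)$ be a continuous family of $m$-dimensional subspaces of $\mathbb R^{2m}$ on $[0,1]\times\mathcal K$. Any continuous $m\times2m$ matrix $R_0(z)$ with kernel $\mathcal L_0(z)$ extends to a continuous $R_t(z)$ with kernel $\mathcal L_t(z)$.

*Proof.* Let $\Pi_t(z)$ be the orthogonal projection onto $\mathcal L_t(z)^\perp$. Partition $[0,1]$ so that $\|\Pi_t-\Pi_{t_k}\|<1$ on each $[t_k,t_{k+1}]\times\mathcal K$. On that piece define $R_t=R_{t_k}\Pi_t$. The projection $\Pi_t$ is injective on the range of $\Pi_{t_k}$, which is the row space of $R_{t_k}$. Hence $R_t$ has rank $m$ and the required kernel. ∎

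### B. The Deformation Generated by a Controller

The response of a controller to real exponentials $e^{st}$ connects an ideal source, at $s=\infty$, to the characteristic, at $s=0$.

**Proposition 2.** Suppose that an admissible controller satisfies

$$\sup_{\nu}\ \sup_{s\in[0,\infty)}\|(s\mathbf I-\mathcal A_\nu)^{-1}\|<\infty. \tag{6}$$

Then a regular deformation exists.

*Proof.* For real $s\ge0$ and $z\in\mathcal K$, define

$$\mathcal L_s(z)=\{(Cx,y):(s\mathbf I-A)x=By\}. \tag{7}$$

Take a scenario in which $z$ occurs. A left null vector of $[s\mathbf I-A\ \ B]$, padded with zeros at the other buses, would be a left null vector of $s\mathbf I-\mathcal A_\nu$. Likewise, a nonzero $x$ with $(s\mathbf I-A)x=0$ and $Cx=0$ would give a right null vector. Both are excluded by (6).

The solutions $(x,y)$ in (7) therefore form an $m$-dimensional space that varies continuously, and $(x,y)\mapsto(Cx,y)$ is injective on it. So $\mathcal L_s(z)$ is $m$-dimensional and continuous in $(s,z)$.

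For large $s$, it is the graph $u=C(s\mathbf I-A)^{-1}By$, which tends uniformly to $\ker E$. Differentiating the identities of Definition 2 gives $\ker D\Phi\subseteq\mathcal L_0$, and the dimensions agree. With $t=1/(1+s)$, Lemma 1 supplies matrices $R_t$ satisfying items 1 and 2 of Definition 3.

For item 3, fix $\nu$, a finite $s$ and a vector $u$, and put $\rho=J_\nu[R_t]u$. By compactness, the $m$ singular values of $R_t(z)$ are bounded away from zero. Orthogonal projection onto the subspaces (7) therefore gives

$$u_i=Cx_i+e_i^u,\qquad (G_\nu u)_i=y_i+e_i^y,\qquad (s\mathbf I-A)x_i=By_i,$$

with $\|(e^u,e^y)\|\le c\|\rho\|$. Eliminating $u$ and $y$ yields

$$(s\mathbf I-\mathcal A_\nu)x=\mathrm{diag}(B)\,(G_\nu e^u-e^y).$$

By (6), $\|x\|\le c'\|\rho\|$, and so $\|u\|\le c''\|\rho\|$. The constants do not depend on $\nu$ or $s$. ∎

### C. Relation to IODP

In this subsection take $u_i=V_i+I_i$ and $y_i=V_i-I_i$, in per unit. Then $\|\delta u\|^2-\|\delta y\|^2=4\,\delta V^{\mathrm T}\delta I$. A network that is IODP in the sense of [1], in particular any passive linear network, therefore has $\|G_\nu\|\le1$. Call the characteristic *strictly IODP* at $z$ if $-\delta V^{\mathrm T}\delta I>0$ for every nonzero tangent vector at $z$.

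**Proposition 3.**

1. If $\|G_\nu\|\le1$ for all $\nu$ and the characteristic is strictly IODP on $\mathcal K$, a regular deformation exists.
2. Suppose that $\mathscr E$ contains all passive one-bus scenarios at $z$, namely $y=\Gamma u+y^0$ with $\Gamma\in\mathbb C$, $|\Gamma|\le1$, and the source $y^0$ matched to $z$. Then a regular deformation can exist only if the characteristic is strictly IODP at $z$.

*Proof.* 1) Strict IODP says that the tangent space is a graph $\delta u=K(z)\delta y$ with $\|K(z)\|<1$. The bound is uniform on $\mathcal K$. Take $R_t=[\mathbf I\ \ {-tK}]$.

2) Otherwise some nonzero tangent vector has $|\delta u|\ge|\delta y|$. The scenario $\Gamma=\delta y/\delta u$ then has a singular power-flow Jacobian. ∎

Thus IODP corresponds to a straight-line deformation, and nothing better is possible when only passivity of the network is known. Further knowledge of the network can admit other deformations.

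## IV. Equilibrium-Set Stabilizability Theory

This section proves the converse of Proposition 2. The controller traverses the deformation as the frequency decreases. It does so slowly enough that its response stays close to a real matrix throughout the right half-plane.

### A. A Decentralized Lag Bank

Let a regular deformation be given, and let $\beta$ be twice the supremum in item 3. Choose $n$ so that consecutive samples $R_{k/n}$ differ by at most $1/(8\beta\gamma)$ on $\mathcal K$. Approximate the intermediate samples and $U$ by polynomials, changing each sample by at most $1/(16\beta\gamma)$.

This gives smooth matrix functions $R^{(0)}=E,\ R^{(1)},\dots,R^{(n)}=U\,D\Phi$ near $\mathcal K$. By (5), they and their increments $\Delta_k=R^{(k)}-R^{(k-1)}$ satisfy

$$\|J_\nu[R^{(k)}]^{-1}\|\le\beta,\qquad \max_{\mathcal K}\|\Delta_k\|\le\frac1{4\beta\gamma}. \tag{8}$$

The new $U$ is invertible near $\mathcal K$, because $J_\nu[R^{(n)}]=\mathrm{diag}(U)J_\nu[D\Phi]$.

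Fix any $\lambda_1>0$ and set $\lambda_k=4^{1-k}\lambda_1$. Omitting the bus index, the controller has states $r_1,\dots,r_n\in\mathbb R^{2m}$ and reads

$$\begin{aligned}\dot r_k&=\lambda_k(z-r_k),\\ u&=Er_n-U(r_n)\Phi(r_n)-\sum_{k=1}^n\Delta_k(r_n)(r_k-r_n).\end{aligned} \tag{9}$$

At rest, $r_k=z$ for all $k$, and the second line becomes $U(z)\Phi(z)=0$. So (9) is admissible. Where $U$ is invertible, it neither moves nor creates an equilibrium.

Since $\sum_k\Delta_k=U\,D\Phi-E$, the second line linearizes to $\delta u=-\sum_k\Delta_k\,\delta r_k$. In the Laplace domain, the bus therefore imposes $\hat R(s)\,\delta z=0$, where

$$\hat R(s)=E+\sum_{k=1}^n\frac{\lambda_k}{s+\lambda_k}\Delta_k .$$

**Lemma 4.** Let $\operatorname{Re}s\ge0$, and let $k$ be the number of rates with $\lambda_l\ge|s|$. Then, on $\mathcal K$ and for every $\nu$,

$$\|\hat R(s)-R^{(k)}\|\le\frac2{3\beta\gamma},\qquad \|J_\nu[\hat R(s)]^{-1}\|\le3\beta. \tag{10}$$

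*Proof.* We have

$$\hat R(s)-R^{(k)}=-\sum_{l\le k}\frac{s}{s+\lambda_l}\Delta_l+\sum_{l>k}\frac{\lambda_l}{s+\lambda_l}\Delta_l .$$

In the closed right half-plane, $|s+\lambda_l|\ge\max(|s|,\lambda_l)$. In each sum, the absolute values of the coefficients therefore add up to at most $1+\frac14+\frac1{16}+\dots=\frac43$. Together with (8), this gives the first bound. By (5) and (8), the smallest singular value of $J_\nu[\hat R(s)]$ is then at least $1/\beta-2/(3\beta)$. ∎

### B. From Local Deformations to Equilibrium-Set Stability

**Theorem 5.** For the model (1)–(3) under Assumption 1, the following are equivalent.

1. $\mathscr E$ is stabilizable.
2. Some admissible controller satisfies the real-axis bound (6). For compact $\mathscr E$, this means that no $\mathcal A_\nu$ has a real eigenvalue $s\ge0$.
3. A regular deformation exists.

When these hold, the controller (9) stabilizes $\mathscr E$.

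*Proof.* The Laplace transform of (4) gives 1)⇒2), and Proposition 2 gives 2)⇒3).

Assume 3) and apply (9). For $\operatorname{Re}s\ge0$, the equation $(s\mathbf I-\mathcal A_\nu)r=w$ is equivalent to

$$r_{i,k}=\frac{\lambda_k\,(u_i,(G_\nu u)_i)+w_{i,k}}{s+\lambda_k},\qquad J_\nu[\hat R(s)]\,u=-\,\mathrm{col}\sum_k\frac{\Delta_kw_{i,k}}{s+\lambda_k}.$$

By Lemma 4, the resolvents of the $\mathcal A_\nu$ exist and are uniformly bounded on the closed right half-plane. A Neumann series extends this to a fixed half-plane $\operatorname{Re}s\ge-c_2$. The norms $\|\mathcal A_\nu\|$ are also uniformly bounded. Cauchy's formula for $e^{\mathcal A_\nu t}$, on one fixed contour in $\operatorname{Re}s\le-c_2$, now gives (4). ∎

The controller in item 2 may have any number of growing oscillations, and these may differ between scenarios. The theorem shows that a single local redesign removes all of them.

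**Corollary 6.** Let $u_i=I_i$ and $y_i=V_i$, with characteristics $I_i=\psi(V_i)$. Suppose that $\mathscr E$ is closed under grid strengthening: with each scenario, it contains scenarios with the same local equilibria and sensitivities $tG_\nu$, for all $0\le t\le1$. Then $\mathscr E$ is stabilizable if and only if its power-flow Jacobians have uniformly bounded inverses.

*Proof.* Necessity follows from items 2 and 3 of Definition 3. For sufficiency take $R_t=[\mathbf I\ \ {-tD\psi}]$. Then $J_\nu[R_t]$ is the power-flow Jacobian of a strengthened scenario. ∎

For such families, the weak-grid limit of local control equals the static limit, for any mixture of devices and line types.

**Remark 2.** Band-wise passivity certificates lose nothing for design. In the frequency band with index $k$ in Lemma 4, consider the local quadratic form

$$\|\delta z_i\|^2-\left(\tfrac54\beta\gamma\right)^2\|R^{(k)}\delta z_i\|^2 .$$

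By (10), it is positive on the nonzero responses of the device. By (8), its sum over the buses is negative on the nonzero responses of every network. Also by (8), the $m$ singular values of $R^{(k)}$ are at least $1/(\beta\gamma)$, so the form has signature $(m,m)$. A linear I/O transformation therefore turns it into the passivity supply of [1]. Hence every stabilizable set has a design certified by finitely many I/O transformations, one per band, each depending on the local equilibrium.

## V. Deformation-Based Control Design

This section extends the design to network dynamics, large disturbances and operation without a common clock.

### A. Dynamic Networks

**Proposition 7.** Suppose that (2) is the steady state of a finite-dimensional $C^1$ dynamic network. In each scenario, let its linearization be internally stable, with a transfer matrix satisfying $\|G_\nu(s)-G_\nu\|\le T|s|$ for $\operatorname{Re}s\ge0$. If (8) holds and $\lambda_1T<1$, then (9) makes every equilibrium in $\mathscr E$ locally exponentially stable.

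*Proof.* The network and the lags are stable. A closed-loop eigenvalue with $\operatorname{Re}s\ge0$ would therefore make

$$J_\nu[\hat R(s)]+\mathrm{diag}\,\hat R^y(s)\,(G_\nu(s)-G_\nu)$$

singular. Since $E^y=0$, (8) gives $|s|\,\|\hat R^y(s)\|\le\lambda_1/(3\beta\gamma)$. As $\gamma\ge1$, the second term has norm less than $1/(3\beta)$. By (10), the sum is nonsingular. ∎

Inner control loops and legacy devices may be counted as part of this dynamic network.

### B. Large Disturbances

A deformation of the nonlinear characteristics gives a global result. Here we prove sufficiency only.

**Theorem 8.** Let $\Phi_t$, $0\le t\le1$, be $C^1$ local functions on $\mathbb R^{2m}$ with $\Phi_0(z)=u$ and $\Phi_1=\Phi$. Suppose that $D\Phi_t$ is continuous in $t$, uniformly in $z$ and the label. Consider globally defined networks with $1+\|Dg\|^2\le\gamma^2$ for which

$$F_t(u)=\mathrm{col}\,\Phi_t(u_i,g_i(u))\qquad\text{satisfies}\qquad\|DF_t(u)^{-1}\|\le\beta\quad\text{for all }t,u.$$

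For sufficiently large $n$, independent of the network, the local controller

$$\dot x_k=\lambda_k\big(\Phi_{k/n}(z)-\Phi_{(k-1)/n}(z)-x_k\big),\qquad u=-\sum_{k=1}^nx_k \tag{11}$$

makes the unique solution of (1)–(2) globally exponentially stable.

*Proof.* Stack each $x_k$ over the buses, and abbreviate $F_{k/n}$ to $F^k$. By Hadamard's theorem [17], a $C^1$ self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. So each $F^k$ has a $\beta$-Lipschitz inverse. Choose $n$ so that each $d_k=F^k-F^{k-1}$ is $1/(4\beta)$-Lipschitz. Define

$$u^k=(F^k)^{-1}\Big(-\sum_{l>k}x_l\Big),\qquad e_k=x_k-d_k(u^k),\qquad S=\max_{1\le k\le n}2^{-k}\|e_k\|.$$

Here $u^0=u$, and $u^n=u^*$ is the unique solution of (1)–(2).

Since $F^{k-1}(u^k)-F^{k-1}(u^{k-1})=e_k$, we have $\|u^k-u^{k-1}\|\le\beta\|e_k\|$. Summing gives $\|u-u^k\|\le2\beta\,2^kS$. Hence

$$\dot x_k=\lambda_k(-e_k+b_k),\qquad \|b_k\|=\|d_k(u)-d_k(u^k)\|\le\tfrac12\,2^kS .$$

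In particular, $\|\dot x_k\|\le\frac32\lambda_k2^kS$. Because $\sum_{l>k}\lambda_l2^l\le\lambda_k2^k$,

$$\Big\|\frac{d}{dt}d_k(u^k)\Big\|\le\frac14\sum_{l>k}\|\dot x_l\|\le\tfrac38\lambda_k2^kS .$$

If $S>0$, then at every index attaining the maximum,

$$\frac{d}{dt}\,2^{-k}\|e_k\|\le\lambda_k\left(-1+\tfrac12+\tfrac38\right)S\le-\tfrac18\lambda_nS .$$

Thus $S(t)\le S(0)e^{-\lambda_nt/8}$.

Finally, the $e_k$ are Lipschitz in $x$ and vanish at $x_k^*=d_k(u^*)$. Conversely, $\|x_k-x_k^*\|\le\sum_{l\ge k}\|e_l\|$. So $S$ is bounded above and below by positive multiples of $\|x-x^*\|$. ∎

### C. Operation Without a Common Clock

Now let $u_i=(v_i,\theta_i)$ be the voltage magnitude and angle, and let $y_i=(Q_i,P_i)$. Assume that the network is invariant under a common angle shift. Then $G_\nu\mathbf e=0$ for $\mathbf e=\mathrm{col}(0,1)$.

The characteristic is now $\Phi(\zeta_i)=0$, where $\zeta_i=(v_i,\omega_i,Q_i,P_i)$ and $\omega_i=\dot\theta_i$. A scenario is a synchronous solution, whose common frequency need not be nominal. The set $\mathcal K$ consists of the points $\zeta_i^\nu$.

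A *clock-free controller* is a $C^1$ system

$$\dot x_i=f(x_i,y_i),\qquad v_i=h_1(x_i),\qquad\dot\theta_i=h_2(x_i,y_i),$$

with a rest state $\chi(\zeta)$ as in Definition 2. The common rotation $w_0$ always lies in the kernel of $\mathcal A_\nu$. We call the controller stabilizing if, in every scenario, this zero eigenvalue is algebraically simple and all others have negative real part. Put

$$\Lambda_s=\mathrm{diag}(1,s,1,1),\qquad p_\nu(s)=\det J_\nu[D\Phi\,\Lambda_s].$$

**Theorem 9.** A compact $\mathscr E$ has a stabilizing clock-free controller if and only if both of the following hold.

1. $p_\nu'(0)\ne0$ for every $\nu$.
2. For all sufficiently small $\varepsilon>0$, there is a regular deformation with $D\Phi\,\Lambda_\varepsilon$ in place of $D\Phi$.

*Proof.* For any $R$, the vector $J_\nu[R\Lambda_s]\mathbf e$ equals $s$ times the stacked second columns of $R$. Hence

$$\det J_\nu[R\Lambda_s]=s\,q_\nu(R,s) \tag{12}$$

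with $q_\nu$ polynomial, and $q_\nu(D\Phi,0)=p_\nu'(0)$.

*Necessity.* Suppose that $p_\nu'(0)=0$. Evaluating (12) in an orthogonal basis that starts with $\mathbf e$ gives a nonzero pair $(\delta u,\delta\omega)$, with $\delta u\perp\mathbf e$ and $\delta\omega$ scalar, such that

$$J_\nu[D\Phi\,\Lambda_0]\,\delta u+\delta\omega\;\mathrm{col}(\partial_\omega\Phi)=0.$$

Each $(\delta v_i,\delta\omega,(G_\nu\delta u)_i)$ is then tangent to the characteristic. Apply $D\chi$ and append the angles $\delta\theta_i$. This gives a state vector $w\notin\mathbb Rw_0$ with $\mathcal A_\nu w=\delta\omega\,w_0$, contradicting simplicity. So 1) holds.

Let $\mathcal L_s(\zeta)$ be the space of amplitudes $\delta\zeta$ of the solutions of the linearized controller that are proportional to $e^{st}$. The two rank arguments of Proposition 2 apply for $s>0$. At $s=0$, their failure would give a left null vector orthogonal to $w_0$, or a second right null vector. Simplicity excludes both. So $\mathcal L_s$ is a continuous family of planes for $s\ge0$, with $\mathcal L_0=\ker D\Phi$. By Lemma 1, write $\mathcal L_s=\ker\tilde R_s$ with $\tilde R_0=D\Phi$.

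For $s>0$, the matrix $J_\nu[\tilde R_s\Lambda_s]$ is nonsingular, since $s$ is not an eigenvalue. As $s\to\infty$, the planes $\ker(\tilde R_s\Lambda_s)$ tend to $\ker E$. By 1), (12) and compactness, $J_\nu[\tilde R_s\Lambda_\varepsilon]$ is also nonsingular for small $\varepsilon>0$ and $0\le s\le\varepsilon$.

Follow $\ker(\tilde R_s\Lambda_s)$ from $s=\infty$ to $s=\varepsilon$, and then $\ker(\tilde R_s\Lambda_\varepsilon)$ to $s=0$. Lemma 1 gives 2).

*Sufficiency.* Choose $\varepsilon$ as in 2), so small that no $p_\nu(s)/s$ vanishes for complex $|s|\le\varepsilon$. Give each bus a local phase $\vartheta_i$, with

$$\theta_i=\vartheta_i+\phi_i,\qquad\dot\vartheta_i=\varepsilon\phi_i .$$

Apply (9) to the command $(v_i,\phi_i)$ and the characteristic $\Phi(v_i,\varepsilon\phi_i,Q_i,P_i)=0$. Then $\dot\theta_i$ depends only on the lag states and $y_i$, so the controller is clock-free. At rest, $\omega_i=\varepsilon\phi_i$, so it preserves the characteristic.

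With the $\vartheta_i$ frozen, the lag subsystem is Hurwitz by Theorem 5. Let $\lambda_1\to\infty$. By the linear singular-perturbation theorem [18], the fast eigenvalues stay in the open left half-plane and the slow ones converge to those of the reduced system. The convergence is uniform on the compact set $\mathscr E$.

In the reduced system, $\varepsilon\,\delta\phi_i=\frac{\varepsilon s}{s+\varepsilon}\,\delta\theta_i$. For $N$ buses, its characteristic polynomial is therefore

$$(s+\varepsilon)^N\,p_\nu\!\Big(\frac{\varepsilon s}{s+\varepsilon}\Big)\Big/p_\nu(\varepsilon).$$

For $\operatorname{Re}s\ge0$, the argument of $p_\nu$ has modulus at most $\varepsilon$. So the only root there is a simple one at zero. In the full system, rotational symmetry keeps that eigenvalue exactly at zero. A sufficiently large $\lambda_1$ thus works for all scenarios. ∎

## VI. Case Study

This section solves two cases analytically and then determines the complexity of the general problem.

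### A. One Converter on an Uncertain Grid

Let $u=V$ and $y=I$. Fix a local equilibrium at which the characteristic linearizes to $\delta I=a\,\delta V+b\,\overline{\delta V}$, with $a,b\in\mathbb C$. Let the grid's Thevenin admittance $Y$ range over a compact set $\Sigma\subset\mathbb C$, with its source matched to the equilibrium. Put $\mathcal B=\{Y:|Y-a|\le|b|\}$.

**Proposition 10.** This set is stabilizable if and only if $\Sigma$ lies in the interior of $\mathcal B$, or $\mathcal B$ lies in the unbounded component of $\mathbb C\setminus\Sigma$.

*Proof.* The power-flow determinant is $|Y-a|^2-|b|^2$. In the first case, scale $b$ up to infinity. In the second, shrink $b$ to zero and then move $a$ to infinity while avoiding $\Sigma$. Both paths are nonsingular and end at the plane $\delta V=0$. Reverse them and apply Lemma 1 and Theorem 5.

Conversely, a regular deformation has $\det J_\nu[R_1]>0$ for all $\nu$. So $\Sigma$ lies strictly on one side of the circle $|Y-a|=|b|$. Suppose that it lies outside. Choose a continuous nonzero vector in $\ker R_t$. Its ratio $\delta I/\delta V$ traces a path in the Riemann sphere from infinity to that circle, and this path avoids $\Sigma$. ∎

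For example, let $\Sigma$ be a circle surrounding $\mathcal B$. Every power-flow determinant is positive, and every proper closed arc of $\Sigma$ is stabilizable. The whole circle is not. The obstruction is therefore finer than the determinant-sign test of [8].

### B. Two Converters and Two Line Types

Two current-controlled converters operate at $V_1=V_2=1$, with constant-power characteristics $I_1=1/\bar V_1$ and $I_2=-1/\bar V_2$. Each is connected to its own fixed source through an impedance $dZ_1$, and they are joined by $dZ_2$. The resistive–inductive impedances $Z_1$ and $Z_2$ have different angles. The grid weakness $d$ ranges over $[0,d_{\max}]$, and the source voltages are $1\mp dZ_1$.

At $d=1$, the impedance matrix $Z$ has the common-mode eigenvalue $Z_+=Z_1$ and the differential-mode eigenvalue $Z_-=(Z_1^{-1}+2Z_2^{-1})^{-1}$. The power-flow Jacobian is $\mathbf I+dH$, where $H\xi=\mathrm{diag}(1,-1)\overline{Z\xi}$.

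The real-linear map $H$ exchanges the two modes. Its eigenvalues are $\pm\sqrt\mu$ and their conjugates, where $\mu=Z_+\bar Z_-$. The number $\mu$ is not real, because $Z_+/Z_-=1+2Z_1/Z_2$. No Jacobian is singular, so by Corollary 6 the set is stabilizable for every $d_{\max}$.

In comparison, first-order current tracking has the Jacobian $-\mathbf I-dH$. It becomes oscillatorily unstable when $d\operatorname{Re}\sqrt\mu>1$.

Moreover, once $d_{\max}|Z_{11}|>1$, no stabilizing admissible design has an IODP certificate with constant quadratic supply rates. To see this, note that such a certificate survives an independent speed-up of each bus by a factor $c_i>0$: one multiplies that bus's storage by $c_i$. None of these sped-up systems can have a positive eigenvalue.

Now give the two buses the planes $\mathcal L_{s_1}$ and $\mathcal L_{s_2}$ from (7). The resulting determinant cannot vanish for $0<s_1,s_2<\infty$. It equals one at $(\infty,\infty)$, so it is nonnegative at $(0,\infty)$. But there it is a fixed nonzero multiple of $1-d^2|Z_{11}|^2$, which changes sign. This is a contradiction.

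Large $d$ requires source voltages far from nominal. The example serves to show that the gap to constant-supply certificates is unbounded.

### C. Computational Complexity

We use two published results.

- Deciding whether two given points lie in the same component of a semialgebraic set is in PSPACE [19].
- Given two satisfying assignments of a 3-CNF formula, it is PSPACE-complete to decide whether single-variable flips connect them through satisfying assignments. The shortest connection can be exponentially long in the number of variables [20].

**Theorem 11.** Fix $m\ge1$. For finite $\mathscr E$ with rational matrices $G_\nu$ and $D\Phi(z_i^\nu)$, deciding stabilizability is PSPACE-complete. Hardness holds with linear characteristics and at most three buses per scenario. The matrices $G_\nu$ are not required to come from passive networks.

*Proof.* *Membership.* Represent the subspace at each point of $\mathcal K$ by the orthogonal projection $\Pi$ onto its complement. Let $W_\nu$ be the matrix of $u\mapsto\mathrm{col}(u_i,(G_\nu u)_i)$. Scenario $\nu$ is nonsingular exactly when

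$$X_\nu W_\nu^{\mathrm T}\,\mathrm{diag}(\Pi)\,W_\nu=\mathbf I$$

has a solution $X_\nu$, which is then unique and continuous in $\Pi$. Together with $\Pi=\Pi^{\mathrm T}=\Pi^2$ and $\operatorname{tr}\Pi=m$, these are polynomially many quadratic equations. By Lemma 1 and Theorem 5, stabilizability is the connectivity of two rational points in their solution set.

*Hardness.* First let $m=1$. Take a 3-CNF formula without tautological clauses, and two satisfying assignments $a$ and $b$. Create one bus type per variable, with characteristic $u=(b_i-a_i)y$ and local equilibrium zero.

For each type, include the one-bus scenario $G=0$. It forces the moving subspace to be a graph $u=k_iy$. Put $\xi_i=a_i+k_i$. A deformation is then a real path from $\xi=a$ to $\xi=b$.

For a clause, let $\ell_r$, $r=1,2,3$, equal $1-\xi_i$ if its $r$th literal is the variable $i$, and $\xi_i$ if it is the negation. Write $\ell_r=\ell_r^0+\sigma_rk_i$ with $\sigma_r=\pm1$. Let $\Omega$ be a cyclic $3\times3$ permutation matrix, and put $M=\mathrm{diag}(\ell^0)-\Omega/3$. Since $a$ satisfies the clause, $\det M=-1/27$. Add the three-bus scenario $G=-\mathrm{diag}(\sigma)M^{-1}$. Its determinant is

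$$\det(\mathbf I-\mathrm{diag}(k)G)=1-27\,\ell_1\ell_2\ell_3 .$$

By Theorem 5, stabilizability is equivalent to the existence of a path from $a$ to $b$ on which every clause has $\ell_1\ell_2\ell_3<1/27$.

A sequence of valid flips gives such a path along the edges of the cube, where all these products vanish. Conversely, at each point of such a path, every clause has some $\ell_r<1/3$. Sample the path at distances below $1/6$, and round each coordinate to $0$ or $1$ at the threshold $1/2$. Two consecutive roundings share a true literal in every clause. Their differing variables can therefore be flipped one at a time.

For $m>1$, replace each $G$ by $G\otimes\mathrm{diag}(1,0,\dots,0)$. The subspaces are graphs $u=K_iy$, and only the $(1,1)$ entry of $K_i$ enters the determinants. The same argument applies. ∎

In this reduction, a stabilizing controller generates through (7) a path whose coordinate $\xi_i(s)$ is rational, with degree at most the order of controller $i$. That coordinate crosses $1/2$ at most that many times. The long connections in [20] therefore force a total controller order exponential in the number of types.

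## VII. Conclusion

In the phasor model, under Assumption 1, admissible local controllers can stabilize an equilibrium set exactly when its characteristics admit a regular deformation to ideal sources. Strict IODP of the characteristics is what this condition becomes when the network may be any passive one. With further knowledge of the network, larger sets can be stabilized, and finitely many band-wise I/O transformations always suffice to certify a design.

The criterion decides existence and does not optimize speed. The slowest lag in (9) is $4^{n-1}$ times slower than the fastest. It remains open how fast a controller can be for a given equilibrium set, and whether the decision problem stays PSPACE-hard for passive reciprocal networks.
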